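# The Price of Slow Incentives: Externality-Based Tolls in Polynomial Congestion Games with Fluctuating Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the optimality of slow, externality-based incentives survives when demand changes faster than the incentives do? We answer this question for non-atomic congestion games whose latencies are polynomials with non-negative coefficients and degree at most $d\ge2$. Travelers reach equilibrium in every step. The planner follows the update of Maheshwari, Kulkarni, Wu and Sastry, with step sizes such as $k^{-b}$, $1/2<b<1$. For every bounded demand sequence, the long-run social cost is at most

$$\rho_d=\Big(1+\frac{d^2}{d+1}\Big(\frac{d}{(d+1)^2}\Big)^{1/d}\Big)^{d}\sim d^{\,d-1}$$

times the optimum. This factor is exact. We construct a game with i.i.d. demands in which the update converges almost surely, from every non-negative initial toll, to an outcome with ratio $\rho_d$, although charging nothing would be optimal. For quartic latencies $\rho_4\approx83.6$, while the price of anarchy without tolls is about $2.15$. Finally, averaging loads instead of externalities guarantees the factor $1+d/\ln(d+2)$. No link tolls posted before the demand is drawn can improve on this order.

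## 1. Introduction

Charging travelers for the delay they impose on others makes selfish routing socially optimal [2]. Maheshwari, Kulkarni, Wu and Sastry [9] turn this principle into an adaptive mechanism. Their planner repeatedly moves the incentive a small step toward the externality it currently observes, while the players adapt on a faster timescale. They show that fixed points are socially optimal and give sufficient conditions for convergence. They regard the slowness of the planner as an advantage, because users dislike volatile prices.

That analysis takes place in one fixed game. A planner who is slow relative to the travelers will often be slow relative to changes in demand as well. Its toll on a link then approaches the *average* externality over many demand patterns. Exact optimality cannot be expected, but one might hope for approximate optimality, or at least for the guarantee that holds without tolls. How far can the optimality result of [9] be extended in this direction?

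A small example shows what goes wrong. Three links form a ring, and each has latency $x^4$. In every step one link is drawn at random, and a unit of traffic chooses between that link and the detour through the other two. If everybody always takes the single link, the average externality on each link is $4/3$. Under this toll the single link costs $7/3$ and the empty detour costs $8/3$, so the behavior sustains itself. Its cost is $(1+2^{-1/4})^4\approx11.5$ times the optimum. Past peaks keep idle links expensive, and this concentrates traffic into new peaks.

We determine the exact worst case for polynomial latencies, with travelers in equilibrium at each step and step sizes as in Assumption 1 below. The long-run cost is at most $\rho_d$ times the optimum for every bounded demand sequence, whether or not the tolls converge (Theorem 1). The bound is attained by a globally attracting toll in a game with prescribed route sets and i.i.d. demands (Theorem 2). On a ring road where all paths are allowed, the same construction gives $(1-o(1))\rho_d$ (Corollary 5). Two equally likely demand patterns already cause a loss exponential in $d$.

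Slowness alone explains only a small part of this loss. Link tolls posted before the demand is drawn must lose a factor $\Omega(d/\log d)$ in the worst case (Proposition 3). This order is achieved by an equally slow planner who charges the externality of the average load (Proposition 4). The latter rule is the trial-and-error scheme of Yang, Meng and Lee [18]; our contribution to it is the guarantee under fluctuating demand.

The later convergence results for externality-based and related updates in [8, 11, 17] concern a fixed game. The model of [10] has random arrivals on parallel links, with loads that concentrate near a single point. The $\Delta$-tolling rule of [16] also smooths observed externalities over time. Among studies of variable demand, [3] characterizes the latencies for which one toll vector is optimal at all demands, and [4] bounds the price of anarchy without tolls. The paper [6] studies tolls under uncertain demand numerically, and [7] compares static and dynamic tolls in a different traffic model. Marginal-cost tolls are known to worsen the price of anarchy when players are indivisible [13]. Our players are infinitesimal, so marginal-cost tolls are optimal for each demand separately. We know of no earlier worst-case bound for time-averaged externality tolls.

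Our upper bound builds on the variational-inequality method for the price of anarchy [5]. We add a term that depends on the planner's memory and vanishes on average. The reason it vanishes is a calibration property of slow averages, an idea that appears in [12]. Our construction borrows the symmetric route structure of lower bounds for atomic games [1]. The new ingredients are the sharp inequality in Lemma 7 and the proof that the worst outcome attracts every trajectory.

Sec. 2 gives the model and Sec. 3 the main results. Sec. 4 specializes them, and Sec. 5 concludes. The proofs are in Appendix A.

### Notations

We index steps by $k$, links by $j$ and degrees of monomials by $r$. The all-ones vector is $\mathbf 1$, and $f\sim g$ means $f/g\to1$. Terms $o(1)$ and $o(T)$ that refer to time may depend on the game, the demand bound, the step sizes and the initial condition.

## 2. Model

### 2.1 Static games

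A game has finitely many links and populations. Each population $i$ has a finite, non-empty set of routes, and each route is a set of links. A *network game* is one in which the routes of a population are all the paths between two nodes of a directed graph. The game has *degree at most $d$* if every link $j$ has a latency

$$\ell_j(x_j)=\sum_{r=0}^d a_{jr}x_j^r,\qquad a_{jr}\ge0 .$$

A *demand* $M=(M_i)$ gives each population a mass $M_i\ge0$. Let $X(M)$ be the polytope of link loads obtained by splitting these masses among the routes. The social cost, its optimal value and the externality are

$$\Phi(x)=\sum_jx_j\ell_j(x_j),\qquad \Phi^\dagger(M)=\min_{x\in X(M)}\Phi(x),\qquad e_j(x)=x_j\ell_j'(x_j).$$

Given link tolls $p$, a traveler's cost is the sum of $\ell_j(x_j)+p_j$ along the chosen route. In a Nash equilibrium only cheapest routes are used. Equivalently, the load vector $x\in X(M)$ satisfies

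$$\langle \ell(x)+p,\;y-x\rangle\ge0\qquad\text{for all }y\in X(M). \tag{1}$$

Equilibrium loads are the minimizers of $\sum_j\int_0^{x_j}\ell_j+\langle p,x\rangle$ over $X(M)$ [2]. If all latencies are strictly increasing, the equilibrium loads are therefore unique and continuous in $p$. If all latencies equal $x^d$, this potential is $\Phi/(d+1)$ at $p=0$, so the untolled equilibrium is optimal.

### 2.2 Learning dynamics

In step $k$ the planner posts $p_k$ and the demand $M_k$ is realized. The travelers then reach an equilibrium $x_k$ for $(p_k,M_k)$; if there are several, any one may occur. Thus the players' learning is the fastest process, and the incentive update is the slowest.

**Incentive update.** Starting from any $p_1\ge0$, the planner applies the rule of [9]:

$$p_{k+1}=(1-\beta_k)p_k+\beta_k\,e(x_k). \tag{2}$$

**Assumption 1.** The step sizes $\beta_k\in(0,1]$ are deterministic and satisfy:

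- (i) $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$;
- (ii) $\beta_k$ is non-increasing and $k\beta_k\to\infty$.

Part (i) is assumed in [9]. Part (ii) lets us state the upper bounds for ordinary time averages. Both hold for $\beta_k=k^{-b}$ with $1/2<b<1$.

## 3. General results

For integers $d\ge1$ and $N\ge2$, define

$$R(d,N)=\Big(1+(N-1)\Big(\frac d{N+d}\Big)^{1+1/d}\Big)^d,\qquad \rho_d=R(d,\,d^2+d+1).$$

This agrees with the formula in the abstract. Writing $\rho_d=(1+\theta)^d$, we have $\theta\sim d$ and $\theta^d\sim d^{d-1}/\mathrm e$. Hence $\rho_d\sim d^{d-1}$.

### 3.1 Efficiency of the externality-based update

**Theorem 1.** *Consider a game of degree at most $d$, where $d\ge2$, and any bounded sequence of demands. Under Assumption 1, the update (2) satisfies*

$$\sum_{k=1}^T\Phi(x_k)\le\rho_d\sum_{k=1}^T\Phi^\dagger(M_k)+o(T).$$

The benchmark is the optimum of each step separately, and the demands may be chosen by an adversary. The proof splits each toll into running averages of powers of the load and applies one scalar inequality to each power. If only Assumption 1(i) holds, the same proof works with step $k$ weighted by $\beta_k$ in both sums and with error $o(\sum_{k\le T}\beta_k)$.

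### 3.2 Convergence to the worst incentive

**Theorem 2.** *Let $d\ge2$ and $2\le N\le d^2+d+1$. There is a game $G(d,N)$, with latency $x^d$ on every link, and there are $N$ demands for it with the following properties.*

- *(a) For each of the $N$ demands, the untolled equilibrium is socially optimal.*
- *(b) Let the $M_k$ be independent and uniform on these demands, and let Assumption 1(i) hold. Then for every $p_1\ge0$, almost surely,*

$$p_k\to\frac dN\mathbf 1\qquad\text{and}\qquad\frac{\Phi(x_k)}{\Phi^\dagger(M_k)}\to R(d,N).$$

*Taking $N=d^2+d+1$ shows that the constant in Theorem 1 cannot be lowered.*

A planner who starts from zero tolls in this game therefore starts at the social optimum. It then moves to the largest long-run loss that is possible in any game of that degree.

The game has $N$ segments, and each demand creates a peak on one of them. Travelers can avoid the peak by a longer detour through another segment. At the toll $d/N$, an empty detour costs exactly as much as the fully congested direct route. To prove global convergence, we show that the smallest toll rises to $d/N$, while the average toll cannot stay above $d/N$.

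### 3.3 Other slow incentive mechanisms

Some loss is unavoidable, even for a planner who knows the demand distribution and may pay subsidies.

**Proposition 3.** *For every $d\ge2$ there are a game of degree at most $d$ and a finitely supported random demand $M$ with the following property. For every fixed vector $p$ of link tolls, of any sign, the equilibrium $x^*(p,M)$ satisfies*

$$\mathbb E\,\Phi(x^*(p,M))\ge\frac{d}{2+4\ln d}\;\mathbb E\,\Phi^\dagger(M).$$

With i.i.d. demands, this bound applies in every step to any planner who chooses $p_k$ before $M_k$ is drawn.

Its order is attained by exchanging the two operations in (2), as in [18]. Starting from any $m_1\ge0$, let

$$m_{k+1}=(1-\beta_k)m_k+\beta_kx_k,\qquad p_k=e(m_k). \tag{3}$$

Put $K_r=(r+1)^{r+1}/r^r-r$ and $\sigma_d=\max_{1\le r\le d}\,(1-K_r^{-1/r})^{-1}$.

**Proposition 4.** *Consider a game of degree at most $d$, where $d\ge1$, and any bounded sequence of demands. Under Assumption 1, the update (3) satisfies*

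$$\sum_{k=1}^T\Phi(x_k)\le\sigma_d\sum_{k=1}^T\Phi^\dagger(M_k)+o(T),\qquad\text{where}\quad\sigma_d\le1+\frac d{\ln(d+2)} .$$

*If the demand is constant, the bound holds with $1$ in place of $\sigma_d$.*

## 4. Applications

### 4.1 Ring roads

In general, $G(d,N)$ has prescribed route sets. This restriction can be removed when $d$ divides $N$.

**Corollary 5.** *Let $d\ge2$, and let $N\le d^2+d$ be a positive multiple of $d$. Then Theorem 2 holds for a network game consisting of a directed ring with entry and exit ramps. Ramps and connecting links have zero latency and are untolled. All other links have latency $x^d$, and their tolls converge to $d/N$.*

The choice $N=d^2+d$ gives the ratio

$$R(d,d^2+d)=\big(1+(d^2+d-1)(d+2)^{-1-1/d}\big)^d\sim d^{\,d-1}.$$

The worst case over network games lies between this value and $\rho_d$.

### 4.2 Two demand patterns

A large loss does not require rare events. With two equally likely demands, Theorem 2 gives

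$$R(d,2)=\Big(1+\Big(\frac d{d+2}\Big)^{1+1/d}\Big)^d\sim\frac{2^d}{\mathrm e}.$$

### 4.3 Latencies of low degree

The table gives rounded values. Its second column is the price of anarchy without tolls, $(1-d(d+1)^{-1-1/d})^{-1}$ [15]. The standard Bureau of Public Roads latencies have $d=4$.

| $d$ | No tolls | Update (3), upper bound | Update (2), two-demand example | Update (2), ring road | Update (2), exact worst case |
|---|---|---|---|---|---|
| 2 | 1.63 | 1.85 | 1.83 | 2.64 | 2.65 |
| 3 | 1.90 | 2.16 | 3.42 | 11.96 | 11.97 |
| 4 | 2.15 | 2.44 | 6.59 | 83.55 | 83.61 |
| 5 | 2.39 | 2.72 | 12.9 | 799.9 | 800.2 |

For affine latencies, the update (2) keeps the untolled guarantee $4/3$ (see the end of Sec. A.1). The deterioration therefore begins at degree two.

## 5. Conclusion

When demand fluctuates, the social optimality of the externality-based update gives way to the exact worst-case factor $\rho_d\sim d^{d-1}$ in polynomial congestion games. Averaging loads before computing the externality reduces the factor to $O(d/\log d)$ and preserves long-run optimality under constant demand.

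These results do not conflict with [9], where the game is fixed. Our examples use many populations and large shifts in demand. We leave open the worst case for a single population on parallel links, and the dependence of the loss on the size of the fluctuations.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We first prove two lemmas.

**Lemma 6.** *Let $w_k\in[0,C]$, $m_1\in[0,C]$ and $m_{k+1}=(1-\beta_k)m_k+\beta_kw_k$. Under Assumption 1, every continuous $\varphi:[0,C]\to\mathbb R$ satisfies*

$$\sum_{k\le T}\varphi(m_k)(w_k-m_k)=o(T).$$

*Proof.* Let $S$ be an antiderivative of $\varphi$. Since $\varphi$ is uniformly continuous and $\beta_k\to0$,

$$\varphi(m_k)(w_k-m_k)=\frac{S(m_{k+1})-S(m_k)}{\beta_k}+o(1).$$

The sequence $1/\beta_k$ is non-decreasing. Summation by parts therefore bounds the absolute value of the sum of the fractions by $2\max|S|/\beta_T=o(T)$. ∎

For $r\ge1$ let $\nu_r=r+\frac1{r+1}$.

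**Lemma 7.** *For every integer $r\ge1$ there is $\kappa_r>0$ such that, for all $x,y,m\ge0$,*

$$x^{r+1}+\nu_r(x^r+rm)(y-x)\le\rho_ry^{r+1}-\kappa_rm^{1/r}(x^r-m). \tag{4}$$

*Proof.* Put

$$s=1+\tfrac1r,\qquad W=r^2+r+1,\qquad U=W+r=(r+1)^2,\qquad Z=U^s+(W-1)r^s .$$

Write $\nu=\nu_r$. Then

$$\nu=\frac W{r+1},\qquad \nu-1=\frac{r^2}{r+1},\qquad \rho_r^{1/r}=\frac Z{U^s}.$$

Set $c=rW^s/Z$ and $\kappa_r=cr^s$.

Inequality (4) is homogeneous under $(x,y,m)\mapsto(tx,ty,t^rm)$ and continuous at $m=0$. We may therefore assume $m=1$. Let $w=x^r$. Differentiation in $y$ gives

$$\max_{y\ge0}\big[\nu(w+r)y-\rho_ry^{r+1}\big]=r\Big(\frac{\nu}{r+1}\Big)^s\rho_r^{-1/r}(w+r)^s=c(w+r)^s .$$

So it suffices to prove that

$$f(w):=(\nu-1)w^s+\nu rw^{1/r}-c(w+r)^s-cr^s(w-1)\ge0\qquad(w\ge0).$$

For $r=1$ we have $\nu=3/2$ and $c=1/2$, and $f$ vanishes identically. Assume from now on that $r\ge2$.

*Zeros of $f$.* Clearly $f(0)=0$. Since $\nu U/W=r+1$,

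$$f(W)=W^s\big(\nu U/W-1\big)-cZ=0 .$$

Using $(\nu-1)s=r$, $W-1=r(r+1)$ and $sU^{1/r}=U^s/(W-1)$, we also get

$$f'(W)=W^{1/r}\Big(r+\frac1{r+1}\Big)-c\big(sU^{1/r}+r^s\big)=\frac{W^s}{r+1}-\frac{cZ}{W-1}=0 .$$

*Shape of $f$.* We have $w^{2-s}f''(w)=g(1/w)$, where

$$g(t)=s(s-1)\big[\nu-1-c(1+rt)^{s-2}\big]-\nu\big(1-\tfrac1r\big)t .$$

Since $s<2$, the function $g$ is strictly concave on $[0,\infty)$, and it tends to $-\infty$.

We claim that $g(0)>0$, which is equivalent to $(r+1)W^s<rZ$. From $W\le r2^r$ and $2W\le r^2(W-1)$ we obtain

$$W^s\le2Wr^{1/r}\le r(W-1)r^s.$$

Adding $rW^s<rU^s$ proves the claim. Hence there is $w_0>0$ such that $f$ is strictly concave on $[0,w_0]$ and strictly convex on $[w_0,\infty)$.

If $W\le w_0$, then $f(W)=f'(W)=0$ and strict concavity would give $f(0)<0$. So $W>w_0$, and convexity gives $f\ge0$ on $[w_0,\infty)$. Since $f(0)=0$ and $f(w_0)\ge0$, concavity gives $f\ge0$ on $[0,w_0]$. ∎

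*Proof of Theorem 1.* We first show that, for $d\ge2$,

$$\rho_d/\nu_d\ge1\qquad\text{and}\qquad\rho_d/\nu_d\ge\rho_r/\nu_r\quad(1\le r\le d). \tag{5}$$

We have $\rho_1/\nu_1=3/4$ and $\rho_2=(1+4\sqrt2/9)^2>7/3=\nu_2$. It remains to show that $\rho_r/\nu_r$ increases for $r\ge2$.

Let $q_r=(r+1)^2/r$. Then $(q_{r+1}/q_r)^r<(1+1/r)^r<4\le q_r$, so $q_r^{1/r}$ decreases. Hence $\rho_r^{1/r}=1+\frac{r^2}{r+1}q_r^{-1/r}$ increases. For $r\ge2$ it follows that

$$\frac{\rho_{r+1}}{\rho_r}\ge\rho_2^{1/2}>\frac32\ge\frac{r+1}r\ge\frac{\nu_{r+1}}{\nu_r},$$

which proves (5).

Multiply (4) by $\nu_d/\nu_r\ge1$ and use (5). With $\kappa_r'=\kappa_r\nu_d/\nu_r$, this gives

$$x^{r+1}+\nu_d(x^r+rm)(y-x)\le\rho_dy^{r+1}-\kappa'_rm^{1/r}(x^r-m)\qquad(1\le r\le d). \tag{6}$$

For the constant terms of the latencies, (5) gives

$$x+\nu_d(y-x)\le\rho_dy. \tag{7}$$

For $r\ge1$ define $m_{jr,1}=0$ and $m_{jr,k+1}=(1-\beta_k)m_{jr,k}+\beta_kx_{j,k}^r$. By linearity of (2),

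$$p_{j,k}=\sum_{r\ge1}ra_{jr}m_{jr,k}+p_{j,1}\prod_{l<k}(1-\beta_l),$$

and the last term tends to zero. Let $y_k$ be optimal for $M_k$. All loads are bounded. Applying (1), and then (6) and (7) to each monomial, we get

$$\begin{aligned}\Phi(x_k)&\le\Phi(x_k)+\nu_d\langle\ell(x_k)+p_k,\,y_k-x_k\rangle\\&\le\rho_d\Phi(y_k)-\sum_j\sum_{r\ge1}a_{jr}\kappa_r'\,m_{jr,k}^{1/r}\,(x_{j,k}^r-m_{jr,k})+o(1).\end{aligned}$$

Sum over $k\le T$ and apply Lemma 6 to each pair $(j,r)$. ∎

For $d=1$, the same proof gives the constant $4/3$. One replaces (6) and (7) by

$$x^2+\tfrac43(x+m)(y-x)\le\tfrac43y^2-\tfrac13m(x-m),\qquad x+\tfrac43(y-x)\le\tfrac43y .$$

The first of these follows from $(x+m)y-y^2\le(x+m)^2/4$.

### A.2 Proof of Theorem 2

**The game.** Put

$$\lambda=1+\frac Nd,\qquad A=\lceil\lambda\rceil,\qquad Y=\frac1{1+(N-1)\lambda^{-1-1/d}},\qquad u=Y\lambda^{-1/d}.$$

Then $Y^{-d}=R(d,N)$ and

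$$\lambda(1-Y)=(N-1)u. \tag{8}$$

There are $N$ disjoint *segments*. Each segment consists of $A$ *blocks*, and each block consists of $d$ links with latency $x^d$. Let $n_0=Ad-(N+d)$, so that $0\le n_0<d$.

There is one demand for each segment. Under that demand, the blocks of the segment are called *peak* blocks, and all other blocks are *off-peak*. Each peak block $B$ has the following populations.

- One *captive* population of mass $Y$, whose only route is $B$.
- For every off-peak block $B'$, one *flexible* population of mass $(1-Y)/(A(N-1))$. Its travelers use either $B$ or a *detour*. A detour consists of the whole segment containing $B'$, except for $n_0$ links of $B'$ chosen by the traveler.

The populations that belong to the other demands have mass zero.

Every detour has $N+d=\lambda d$ links, all off-peak. The travelers attached to a peak block have total mass $1$, so its load lies in $[Y,1]$. If all flexible travelers detour, then by symmetry and (8) the average load on the links of each off-peak block is $u$. Under any feasible flow this average is at most $u$.

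We will need the inequality

$$Y^d+(N-1)u^d\le1,\qquad\text{equivalently}\qquad R(d,N)\ge1+\frac{N-1}\lambda. \tag{9}$$

Bernoulli's inequality gives $R(d,N)\ge1+d\lambda^{-1/d}(N-1)/\lambda$, so (9) holds whenever $\lambda\le d^d$. In our range of $N$, this leaves only $(d,N)=(2,7)$. There (9) reads $\rho_2\ge7/3$, which was checked above.

**Step 1: the optimum and the limit flow.** Part (a) holds because all latencies equal $x^d$.

Let all flexible travelers detour, splitting evenly among their detours. Peak links then carry $Y$ and off-peak links carry $u$. Since $dY^d=\lambda du^d$, this flow is an untolled equilibrium, and hence optimal. Its cost is

$$\Phi^\dagger=Ad\big(Y^{d+1}+(N-1)u^{d+1}\big)=Ad\,Y^d .$$

Now let every toll be $d/N$ and let nobody detour. A peak block costs $d(1+d/N)$ and a detour costs $(N+d)d/N$. These are equal, so this flow is the equilibrium. Its social cost is $Ad=R(d,N)\,\Phi^\dagger$.

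Equilibrium loads are continuous in the tolls, so it remains to prove that $p_k\to(d/N)\mathbf 1$. All tolls and externalities stay in a bounded interval $[0,C]$.

**Step 2: tolls equalize within blocks.** Let $j,j'$ be links of one block with $p_j\ge p_{j'}$. Then $x_j\le x_{j'}$ in equilibrium. Otherwise some used route contains $j$ but not $j'$. Exchanging $j$ for $j'$ would give a permitted route that is strictly cheaper.

Let $\Delta_k=p_{j,k}-p_{j',k}$. By the preceding paragraph, $\Delta_k\,(e_j(x_k)-e_{j'}(x_k))\le0$. Therefore

$$|\Delta_{k+1}|\le\max\{(1-\beta_k)|\Delta_k|,\;C\beta_k\}.$$

Since $\beta_k\to0$ and $\sum_k\beta_k=\infty$, it follows that $\Delta_k\to0$.

Call a vector *block-constant* if it is constant on each block. The exchange argument also shows that block-constant tolls induce block-constant loads.

**Step 3: two properties of the mean externality.** Let $h(p)$ be the equilibrium externality under tolls $p$, averaged over the $N$ demands. The map $h$ is continuous. We claim that every block-constant $\pi\ge0$ has the following properties.

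- **(P1)** If $\pi_j=\min\pi<d/N$, then $h_j(\pi)>\pi_j$.
- **(P2)** The average of $h_j(\pi)$ over all links is at most $d/N$.

For (P1), consider the demand under which the block of $j$ is a peak block, and let $z$ be its load. If $z=1$, then $dz^d=d>N\pi_j$. If $z<1$, some travelers attached to this block detour. Their detour has positive latency, so it costs more than $(N+d)\pi_j$. The equilibrium condition then gives $d(z^d+\pi_j)>(N+d)\pi_j$. In both cases

$$h_j(\pi)\ge dz^d/N>\pi_j.$$

For (P2), fix a demand and write $x_B$ for the load on block $B$. For a peak block $B$, let $t_B$ be the fraction of its flexible travelers who detour. Then $x_B=(1-t_B)+t_BY$, and convexity gives

$$x_B^d\le1-t_B+t_BY^d.$$

An off-peak block $B'$ has $x_{B'}\le u$, so $x_{B'}^d\le u^{d-1}x_{B'}$. By (8), the loads of the off-peak blocks sum to

$$\lambda(1-Y)\sum_{B\text{ peak}}t_B=(N-1)u\sum_{B\text{ peak}}t_B.$$

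Combining these facts with (9), we obtain

$$\sum_{\text{all blocks }B}x_B^d\le A-\big(1-Y^d-(N-1)u^d\big)\sum_{B\text{ peak}}t_B\le A .$$

There are $AN$ blocks, so the average of $dx_j^d$ over all links is at most $d/N$. This proves (P2).

**Step 4: removing the noise.** Define $\tilde p_1=p_1$ and $\tilde p_{k+1}=(1-\beta_k)\tilde p_k+\beta_kh(p_k)$. Let $V_k=\|p_k-\tilde p_k\|^2$. Given $M_1,\dots,M_{k-1}$, the vector $e(x_k)-h(p_k)$ is bounded and has mean zero. Hence, for a constant $C'$,

$$\mathbb E[V_{k+1}\mid M_1,\dots,M_{k-1}]\le V_k-\beta_kV_k+C'\beta_k^2 .$$

For a non-negative adapted sequence satisfying this inequality with $\sum_k\beta_k^2<\infty$, the Robbins–Siegmund theorem [14] states that almost surely $V_k$ converges and $\sum_k\beta_kV_k<\infty$. Since $\sum_k\beta_k=\infty$, the limit is zero. We work on this event.

Let $\pi_k$ be obtained by averaging $\tilde p_k$ within each block. By Step 2, $p_k-\pi_k\to0$. The map $h$ is uniformly continuous on the box of tolls in $[0,C]$, and it preserves block-constant vectors. Therefore

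$$\pi_{k+1}=\pi_k+\beta_k\big(h(\pi_k)-\pi_k+o(1)\big). \tag{10}$$

**Step 5: convergence.** Fix $\varepsilon\in(0,d/N)$. By (P1), continuity and compactness, there is $\gamma>0$ with the following property. If $\pi$ is block-constant with entries in $[0,C]$ and $\min\pi\le d/N-\varepsilon$, then

$$\pi_j\le\min\pi+\gamma\quad\Longrightarrow\quad h_j(\pi)-\pi_j\ge2\gamma .$$

Let $\mu_k=\min\pi_k$. Suppose that $k$ is large and $\mu_k\le d/N-\varepsilon$. By (10), every entry within $\gamma$ of the minimum increases by at least $\gamma\beta_k$. Every other entry stays above $\mu_k+\gamma-C\beta_k\ge\mu_k+\gamma\beta_k$. Hence $\mu_{k+1}\ge\mu_k+\gamma\beta_k$.

Since $\sum_k\beta_k=\infty$ and $|\mu_{k+1}-\mu_k|\to0$, it follows that $\liminf_k\mu_k\ge d/N-\varepsilon$. As $\varepsilon$ is arbitrary, $\liminf_k\mu_k\ge d/N$.

On the other hand, (10) and (P2) show that the average entry of $\pi_k$ has limit superior at most $d/N$. So every entry of $\pi_k$, and hence of $p_k$, converges to $d/N$. ∎

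### A.3 Proof of Proposition 3

Let $\delta=(\ln d)/d$. Consider first two parallel links with latencies $x^d$ and $x/\delta$, and demand $1+\delta$. The loads $(1-\delta,2\delta)$ show that the optimal cost is at most

$$(1-\delta)^{d+1}+4\delta\le\frac{1+4\ln d}d .$$

Let $\Delta$ be the difference between the two tolls. At $\Delta=0$ the equilibrium loads are $(1,\delta)$ and the cost is $1+\delta$. For large $|\Delta|$ all traffic uses one link, and the cost again exceeds $1$. By continuity, there is $\eta\in(0,1)$ such that the equilibrium cost is at least $1$ unless $\eta\le|\Delta|\le1/\eta$.

We now combine scaled copies of this game. Fix an integer $n$ and put $K=2n/\eta^2$. For $1\le i,j\le n$ let $s_i=K^{ni}$ and $t_j=K^{j/d}$. Take $n$ links with latencies $s_i^{1-d}x^d$ and tolls $p_i$, and $n$ further links with latencies $t_j^{d-1}x/\delta$ and tolls $p_j'$.

Under demand $(i,j)$, a single population of mass $(1+\delta)s_it_j$ chooses between link $i$ of the first family and link $j$ of the second. This is the two-link game with loads scaled by $s_it_j$ and latencies scaled by $L_{ij}=s_it_j^d=K^{ni+j}$. Give this demand probability proportional to $1/(s_it_jL_{ij})$. The normalized costs of all $n^2$ demands then have equal weight in the expectation.

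Call $(i,j)$ *exceptional* if $\eta L_{ij}\le|p_i-p_j'|\le L_{ij}/\eta$. We claim that the exceptional pairs form a forest in the complete bipartite graph on the links.

Suppose they contain a cycle, and let $L$ be the largest $L_{ij}$ on it. The toll differences along the cycle have signed sum zero. One of them has absolute value at least $\eta L$. The others, fewer than $2n$ in number, have absolute value at most $L/(K\eta)=\eta L/(2n)$ each. This is a contradiction.

Fewer than $2n$ pairs are therefore exceptional. The ratio of expected costs is at least $(1-2/n)\,d/(1+4\ln d)$, which exceeds $d/(2+4\ln d)$ for large $n$. ∎

### A.4 Proof of Proposition 4

Write $\sigma=\sigma_d$ and $c_r=r^r/(r+1)^{r+1}$. By definition, $(\sigma/(\sigma-1))^r\le K_r$ and $c_r(K_r+r)=1$ for $1\le r\le d$. Maximizing over $x\ge0$ and over $m\ge0$, respectively, gives

$$x^{r+1}+\sigma x^r(y-x)\le\sigma c_r\Big(\frac\sigma{\sigma-1}\Big)^ry^{r+1},\qquad m^r(y-m)\le c_ry^{r+1}.$$

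Adding $\sigma r$ times the second inequality to the first, and rearranging, yields

$$x^{r+1}+\sigma(x^r+rm^r)(y-x)\le\sigma y^{r+1}-\sigma rm^r(x-m).$$

For the constant terms we have $x+\sigma(y-x)\le\sigma y$. As in Sec. A.1, (1) now implies

$$\Phi(x_k)\le\sigma\Phi^\dagger(M_k)-\sigma\langle e(m_k),\,x_k-m_k\rangle .$$

Lemma 6, applied to each link, gives the first claim.

To bound $\sigma_d$, note that $K_r\ge r+2$ and that $(r+2)^{1/r}$ decreases in $r$. Together with $(1-\mathrm e^{-t})^{-1}\le1+1/t$ for $t>0$, this gives $\sigma_d\le1+d/\ln(d+2)$.

Finally, suppose that the demand is constant. Let $y$ be an optimum, and abbreviate $x=x_k$ and $m=m_k$. Optimality gives $\langle\nabla\Phi(y),x-y\rangle\ge0$. Comparing monomials gives

$$\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\le(d+1)\langle\ell(x)-\ell(y),x-y\rangle .$$

Since $\Phi$ is convex and $\nabla\Phi=\ell+e$, these two facts yield the first inequality below. The second follows from (1), and the third from the monotonicity of $e$:

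$$\frac{\Phi(x)-\Phi(y)}{d+1}\le\langle\ell(x)+e(y),x-y\rangle\le\langle e(y)-e(m),x-y\rangle\le\langle e(y)-e(m),x-m\rangle .$$

By Lemma 6, the right side sums to $o(T)$. ∎

### A.5 Proof of Corollary 5

If $d$ divides $N$, then $n_0=0$ in Sec. A.2. Each flexible population then has two routes: one block, and one segment disjoint from it.

Arrange the blocks on a directed ring, segment by segment, with a connecting link of zero latency between consecutive blocks. Give each population its own source and sink. Add a ramp from the source to the first node of each of its routes, and a ramp from the last node of each of its routes to the sink. The added links have zero externality, so (2) leaves them untolled.

The routes of a population are vertex-disjoint arcs of the ring. Every path from its source to its sink therefore contains one of these routes in full. A path that is not one of the prescribed routes also contains a further link with latency $x^d$. If such a path were used, that link would have positive latency. Since tolls are non-negative, the path would cost strictly more than the route it contains.

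Thus equilibria use only the prescribed routes. The additional paths cannot lower the optimal social cost either, so Theorem 2 applies. ∎

## References

[1] S. Aland, D. Dumrauf, M. Gairing, B. Monien and F. Schoppmann. Exact price of anarchy for polynomial congestion games. *SIAM Journal on Computing* 40, 2011.

[2] M. Beckmann, C. B. McGuire and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] R. Colini-Baldeschi, M. Klimm and M. Scarsini. Demand-independent optimal tolls. *ICALP*, 2018.

[4] J. Correa, R. Hoeksma and M. Schröder. Network congestion games are robust to variable demand. *Transportation Research Part B* 119, 2019.

[5] J. Correa, A. Schulz and N. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64, 2008.

[6] L. Gardner, A. Unnikrishnan and S. T. Waller. Robust pricing of transportation networks under uncertain demand. *Transportation Research Record* 2085, 2008.

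[7] D. Jalota, X. Di and A. N. Elmachtoub. Simple vs. optimal congestion pricing. arXiv:2602.21495, 2026.

[8] J. Li, M. Motoki and B. Zhang. Socially optimal energy usage via adaptive pricing. arXiv:2310.13254, 2023.

[9] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry. Inducing social optimality in games via adaptive incentive design. arXiv:2204.05507, 2022.

[10] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry. Dynamic tolling for inducing socially optimal traffic loads. arXiv:2110.08879, 2021.

[11] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry. Adaptive incentive design with learning agents. arXiv:2405.16716, 2024.

[12] S. Mannor, J. Shamma and G. Arslan. Online calibrated forecasts: memory efficiency versus universality for learning in games. *Machine Learning* 67, 2007.

[13] D. Paccagnan, R. Chandan, B. Ferguson and J. Marden. Optimal taxes in atomic congestion games. arXiv:1911.09806, 2019.

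[14] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

[15] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67, 2003.

[16] G. Sharon, M. Levin, J. Hanna, T. Rambha, S. Boyles and P. Stone. Network-wide adaptive tolling for connected and automated vehicles. *Transportation Research Part C* 84, 2017.

[17] G. Vasileiou, L. Zhang and S. Zhang. Incentive design without hypergradients: a social-gradient method. arXiv:2604.11346, 2026.

[18] H. Yang, Q. Meng and D.-H. Lee. Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions. *Transportation Research Part B* 38, 2004.
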